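# The Limit of Substitutability in Consumer Choice: Regularity Characterizes the Representative Agent Model with Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal distribution model and the random utility model have a common structure. In each, a representative agent maximizes perturbed utility, and making one product more attractive never raises the demand for another. We determine what this structure alone implies for choices across assortments. It implies regularity: adding a product never raises the choice probability of another. We prove a converse. Choice probabilities are generated by a representative agent with strict substitutes if and only if they are strictly regular, and every regular collection is a limit of such models. The welfare of the assortments can be prescribed at the same time, subject only to strict monotonicity and strict submodularity. An example with seven products shows that strictness cannot be dropped from the exact statement. As a consequence, the best fit of the model is the value of a finite convex program, and sharp prediction intervals are given by linear programs.

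## 1 Introduction

A choice model links the demand observed on some assortments to the demand on others. To judge a class of models, one needs to know which choice probabilities it can produce. For the random utility model (RUM), the answer is the system of inequalities of Block and Marschak (1960), shown to be sufficient by Falmagne (1978). For the marginal distribution model (MDM) of Natarajan et al. (2009), Ruan et al. (2022) showed that the answer is the existence of a ranking of the assortments common to all products. They also showed that neither class contains the other, and they raised the broader question of the representational power of models outside RUM.

Both classes lie in a natural larger one. Each can be written as the problem of a representative agent with a convex perturbation function, and in each the products are substitutes. We call a model with these two properties a *substitutable representative agent model* (S-RAM). MDM adds the requirement that the perturbation be separable. RUM adds sign conditions on all the higher mixed derivatives of welfare.

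Every S-RAM is regular. One might expect further restrictions, because the demand of an optimizing agent is a gradient. The effect of product $j$'s utility on the demand for $i$ must equal the effect of $i$'s utility on the demand for $j$, and regularity contains no such symmetry. In this paper we show that there are no further restrictions, except on the boundary of the set of regular choice probabilities.

**Key Contributions:**

1. We characterize the choice probabilities of S-RAM with strict substitutes as exactly the strictly regular ones (Theorem 1). Thus regularity, usually imposed as a bare inequality, has a foundation in utility maximization.
2. The same theorem characterizes choice and welfare jointly. Strictly regular choice data, even on all assortments, are compatible with every strictly increasing, strictly submodular welfare function.
3. We show that the characterization is sharp: some regular collections are not generated exactly by any S-RAM (Theorem 2). We also show that mixtures of MDMs do not suffice, even approximately (Theorem 3).
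4. In Section 4, we reduce fitting and prediction over this infinite-dimensional class to finite convex and linear programs.

## 2 Related Work and Preliminaries

Hofbauer and Sandholm (2002) showed that RUM has a representative agent form. Feng et al. (2015) showed that representative agent models, convex welfare functions and semiparametric models are equivalent. They also studied substitutability in this setting. The duality in Lemma 1 below is theirs. The link between substitutes and submodular welfare is standard in discrete convex analysis (Murota, 2003).

The closest characterizations concern separable perturbations. Fudenberg et al. (2015) characterized additive perturbed utility by an acyclicity condition. Ruan et al. (2022) allowed the perturbation to differ across products or groups of products. Both conditions are much stronger than regularity. Regular models have been studied in assortment optimization without any underlying representation (Berbeglia and Joret, 2020). We know of no earlier characterization of assortment choice under substitutability without separability.

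Theorem 1 can also be compared with Falmagne's theorem. Alternating signs for the mixed derivatives of welfare of *all* orders describe RUM (McFadden, 1981), and so correspond to all the Block–Marschak inequalities. Theorem 1 shows that the sign conditions of order *two* correspond to regularity.

The proof borrows three familiar devices: the extension of set functions by level sets (Lovász, 1983), allocation along a clock (Bogomolnaia and Moulin, 2001; Ausubel, 2004), and randomly shifted grids (Arora, 1998).

### 2.1 Preliminaries

Let $\mathcal N=\{1,\dots,n\}$ with $n\ge2$, and let $\Delta$ be the unit simplex in $\mathbb R^n$. An assortment is a nonempty subset of $\mathcal N$. A choice probability collection $\mathbf p$ gives, for every assortment $S$, a vector $p_S=(p_{i,S})_i\in\Delta$ supported on $S$. The collection that is uniform on every assortment is denoted by $\mathbf u$. We write $S+j$ for $S\cup\{j\}$ and $e_j$ for the $j$th unit vector.

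**Representative agent model** Let $C:\Delta\to\mathbb R$ be continuous and strictly convex. For utilities $\nu\in\mathbb R^n$, the welfare of $S$ is

$$W_S(\nu)=\max\{\nu^Tx-C(x)\mid x\in\Delta,\ x_i=0\ \forall i\notin S\}.\tag{1}$$

The maximizer $x^S(\nu)$ is unique, so $W_S$ is differentiable with gradient $x^S$. The model $(\nu,C)$ *generates* the choice probabilities $p_S=x^S(\nu)$ and the welfare values $w_S=W_S(\nu)$.

Let $T\subset S$ be an assortment, and let the utilities of the products in $S\setminus T$ tend to $-\infty$. Since $C$ is bounded, their shares tend to zero, and every limit point of $x^S$ is optimal for $T$. Hence $x^S\to x^T$ and $W_S\to W_T$. In particular, for $j\notin S$,

$$W_{S+j}(\nu)-W_S(\nu)=\int_{-\infty}^0x_j^{S+j}(\nu+te_j)\,dt.\tag{2}$$

**Marginal distribution model** MDM is the case $C(x)=-\sum_i\int_{1-x_i}^1F_i^{-1}(t)\,dt$. Here each $F_i$ is a continuous distribution function with finite mean, strictly increasing on its support. Its optimality conditions say that for each $S$ there is a $\lambda_S$ with

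$$\nu_i+F_i^{-1}(1-p_{i,S})\le\lambda_S\quad\forall i\in S,\qquad\text{with equality if }p_{i,S}>0.\tag{3}$$

**Regularity** The collection $\mathbf p$ is *regular* if

$$p_{i,S+j}\le p_{i,S}\qquad\forall i\in S,\ j\notin S.\tag{4}$$

The values $\mathbf w=(w_S)$ are *increasing and submodular* if, for every assortment $S$,

$$w_{S+j}\ge w_S\quad\forall j\notin S,\qquad w_{S+j}-w_S\ge w_{S+j+k}-w_{S+k}\quad\forall\text{ distinct }j,k\notin S.\tag{5}$$

We add the word *strictly* when all these inequalities are strict.

## 3 Substitutable Representative Agent Model

**Definition 1.** Model (1) is an *S-RAM* if, for every $S$ and all distinct $i,j\in S$, the function $x_i^S$ on $\mathbb R^n$ is nonincreasing in $\nu_j$. It is a *strict S-RAM* if these functions are strictly decreasing in $\nu_j$.

### 3.1 A characterization of the choice probabilities and welfare described by S-RAM

**Theorem 1. (Feasibility conditions for S-RAM).**

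(a) A pair $(\mathbf p,\mathbf w)$ is generated by a strict S-RAM if and only if $\mathbf p$ is strictly regular and $\mathbf w$ is strictly increasing and strictly submodular. In particular, $\mathbf p$ is generated by a strict S-RAM if and only if it is strictly regular.

(b) The closure of the set of pairs generated by S-RAMs is the polyhedron of pairs satisfying (4) and (5).

We construct the welfare function and obtain $C$ by duality. Let $\mathcal W$ be the set of smooth functions $W:\mathbb R^n\to\mathbb R$ such that:

- (W1) $W(\nu+t\mathbf 1)=W(\nu)+t$ for all $t\in\mathbb R$;
- (W2) $\partial_j\partial_kW\le0$ for all $j\ne k$;
- (W3) $W(\nu)-\max_i\nu_i$ and the Hessian of $W$ are bounded.

An example is the logit welfare $L(\nu)=\log\sum_ie^{\nu_i}$.

**Lemma 1.** Every $W\in\mathcal W$ equals $W_{\mathcal N}$ for an S-RAM. For that model, $W_S$ and $x^S$ are the limits of $W$ and $\nabla W$ as the utilities outside $S$ tend to $-\infty$.

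*Proof.* The Hessian of $W$ has zero row sums and nonpositive off-diagonal entries, so $W$ is convex. Let $C$ be its convex conjugate. The conjugate of $\max_i\nu_i$ is zero on $\Delta$ and infinite elsewhere. By (W3), $C$ is therefore finite exactly on $\Delta$. It is strongly convex because $\nabla W$ is Lipschitz. It is continuous on $\Delta$ because a closed convex function is continuous on any polytope where it is finite (Rockafellar, 1970, Theorem 10.2).

Biconjugation gives $W=W_{\mathcal N}$. The limits were established in Section 2.1, and they pass (W2) on to every $x^S$. □

We say that $W$ generates the pair that this model generates at $\nu=0$. The set $\mathcal W$ is convex, and by Lemma 1 the generated pair is an affine function of $W$. For $s>0$, the rescaled function $sW(\nu/s)$ also lies in $\mathcal W$. It has the same choice probabilities, and its welfare values are multiplied by $s$.

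The next proposition is the main step.

**Proposition 1.** For every regular $\mathbf p$ and every $\eta\in(0,1)$, some $W\in\mathcal W$ generates the choice probabilities $(1-\eta)\mathbf p+\eta\mathbf u$.

The idea is to run a clock on which each product exits at a time set by the logarithm of its utility gap to the best product. Serving demand at rate $p_S$ while the set $S$ remains gives a demand function with substitutes. It is generally not a gradient, and the difficulty lies with products that exit at nearly the same time. We therefore update the rates only at review dates, whose spacing is drawn from many different scales. Products with nearby exit times then hardly affect each other, and the resulting demand is nearly a gradient. A small mixture of logit models absorbs the remaining error.

**Proposition 2.** For every $\mathbf w$ satisfying (5) and every $\eta>0$, some $W\in\mathcal W$ generates welfare values within $\eta$ of $\mathbf w$.

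Both propositions are proved in Appendix A.

*Proof of Theorem 1.* Consider an S-RAM. Sending $\nu_j$ to $-\infty$ gives $x_i^{S+j}\le x_i^S$ for $i\in S$, at every utility vector. This proves (4), and (5) follows from (2). In a strict S-RAM these comparisons are strict and all offered products have positive shares. Thus (4) and (5) hold strictly.

For the converse, let $\mathcal P$ be the polyhedron in (b). Let $\mathcal K\subseteq\mathcal P$ be the convex set of pairs generated by $\mathcal W$. Given $(\mathbf p,\mathbf w)\in\mathcal P$ and $\eta\in(0,1)$, take $W^1$ from Proposition 1 and $W^2$ from Proposition 2. The function

$$(1-\eta)\,sW^1(\nu/s)+\eta\cdot\eta^{-1}W^2(\eta\nu)$$

lies in $\mathcal W$. Its choice probabilities are within $2\eta$ of $\mathbf p$. For small $s$, its welfare values are within $2\eta$ of $\mathbf w$. So $\mathcal K$ is dense in $\mathcal P$, which proves (b).

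A convex set in finite dimensions contains the relative interior of its closure. Strict regularity implies positive probabilities, since $p_{j,S+j}=\sum_{i\in S}(p_{i,S}-p_{i,S+j})$. Hence $\mathcal K$ contains every pair satisfying (4) and (5) strictly.

For small $\eta>0$, such a pair can be written as $(1-\eta)(\mathbf p',\mathbf w')+\eta(\mathbf u,(\log|S|)_S)$, where $(\mathbf p',\mathbf w')$ still satisfies the strict inequalities. Let $W'\in\mathcal W$ generate $(\mathbf p',\mathbf w')$. Then $(1-\eta)W'+\eta L$ generates the given pair, and its logit component makes it a strict S-RAM. The last sentence of (a) follows by taking $w_S=\log|S|$. □

MDM arises from maximizing $\mathbb E_\theta[\max_i(\nu_i+\tilde\epsilon_i)]$ over the distributions $\theta$ with given marginals. Feng et al. (2015, Theorem 1) show that every nondecreasing convex function satisfying (W1) is such a supremum over some set of distributions. Thus, once other sets are allowed, the semiparametric construction behind MDM reaches every strictly regular collection while keeping the products substitutes.

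### 3.2 Representational power of S-RAM

#### 3.2.1 The role of strictness

Optimization does restrict behavior when some of the inequalities (4) are tight.

**Theorem 2. (The boundary).** For $n=7$, there is a regular collection that is not generated by any S-RAM.

So the set of S-RAM choice probabilities is not closed in general. Neither the strictness in Theorem 1(a) nor the closure in Theorem 1(b) can be removed. We do not characterize which boundary points are attained.

#### 3.2.2 Comparison with MDM and RUM

Mixtures of logit models approximate every RUM (McFadden and Train, 2000). One might hope to obtain Theorem 1 in the same way, by mixing MDMs. This is impossible.

**Theorem 3. (Mixtures of MDMs do not suffice).** For all sufficiently large $n$, some strict S-RAM has choice probabilities at sup-norm distance at least $1/(8n^2)$ from every mixture of MDMs, and hence from every RUM.

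The proofs of Theorems 2 and 3 are in Appendix B.

## 4 Limit of S-RAM: Fitting and prediction

Suppose that $p_S$ is observed only for $S$ in a collection $\mathcal S$ of $m$ assortments. Fix a loss function that is continuous and convex in its second argument. Following Jagabathula and Rusmevichientong (2019) and Ruan et al. (2022), the *limit* of S-RAM is the infimum of the total loss over the class.

Put two products in the same *cell* if they belong to the same members of $\mathcal S$. Let $\mathcal U$ be the collection of nonempty unions of cells.

**Corollary 1.** The limit of S-RAM is the value of the convex program

$$\begin{aligned}\min_{\mathbf x}\quad&\sum_{S\in\mathcal S}\operatorname{loss}(p_S,x_S)\\ \text{s.t.}\quad&x_{i,T}\le x_{i,S},&&\forall i\in S\subset T,\quad S,T\in\mathcal U,\\ &\textstyle\sum_{i\in S}x_{i,S}=1,\quad x_{i,S}\ge0,&&\forall i\in S,\quad S\in\mathcal U.\end{aligned}\tag{6}$$

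*Proof.* By Theorem 1(b), it suffices to extend each feasible point to a regular collection. For an assortment $S$, let $\bar S$ be the union of the cells meeting $S$. Start from $x_{\bar S}$. Within each cell, give the probability of the products outside $S$ to the lowest-numbered product of $S$ in that cell. As $S$ grows, neither $x_{i,\bar S}$ nor the amount transferred to a given $i\in S$ can increase. □

Program (6) has no integer variables. It has at most $n2^{\min(n,2^m)}$ variables, so its size is polynomial in $n$ for fixed $m$. In general it can be exponential.

**Corollary 2. (Prediction on an unseen assortment).** Suppose that some strict S-RAM matches the data. Let $k\in A\notin\mathcal S$, and form the cells using $\mathcal S\cup\{A\}$. The infimum and supremum of $p_{k,A}$ over all S-RAMs matching the data equal the minimum and maximum of $x_{k,A}$ subject to the constraints of (6) and $x_S=p_S$ for $S\in\mathcal S$.

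*Proof.* Every matching S-RAM gives a feasible point. Conversely, extend a feasible point as above, and mix it with an arbitrarily small multiple of a strictly regular collection matching the data. The mixture is strictly regular and matches the data, so Theorem 1(a) applies. □

## Appendix A Construction of the welfare function

In A.1 and A.2, fix a regular $\mathbf p$ and a positive integer $K$, to be chosen at the end. Put

$$\Lambda=K2^K,\qquad\delta=\frac1{K\Lambda}.$$

The letter $c$ denotes positive constants that depend only on $n$ and may change from line to line.

### A.1 An allocation rule

**Lemma 2.** There is a smooth map $z:\mathbb R^n\to[0,1]^n$, with bounded first derivatives, that has the following properties.

(a) The map $z$ does not vary with $\tau_j$ on $(-\infty,-1]$ or on $[2\Lambda+1,\infty)$. Also, $z_i(\tau)=0$ if $\tau_i\le-1$, and $\sum_iz_i(\tau)=1$ if $\max_i\tau_i\ge2\Lambda+1$.

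(b) If $\tau_j\ge2\Lambda+1$ for $j\in S$ and $\tau_j\le-1$ for $j\notin S$, then $z(\tau)=p_S$.

(c) For all $i\ne j$ and all $k$,

$$\partial_jz_i\le8n\delta,\qquad|\partial_jz_i|+|\partial_k\partial_jz_i|\le c\,\delta\,(3+\tau_i-\tau_j)_+.$$

*Proof.* **Step 1: transfers.** Set $p_\emptyset=0$. For $T\subseteq S$, $j\in S\setminus T$ and $i\in T$, define

$$d_{ji}(S,T)=\frac{p_{j,S}\,(p_{i,T}-p_{i,S})}{\sum_{k\in S\setminus T}p_{k,S}}.$$

Set $d_{ji}(S,T)=0$ if $i\notin T$ or the denominator vanishes. Regularity gives $d_{ji}\ge0$. When $T\neq\emptyset$, the denominator equals $\sum_{i\in T}(p_{i,T}-p_{i,S})$, and so

$$\sum_{i\in T}d_{ji}(S,T)=p_{j,S},\qquad\sum_{j\in S\setminus T}d_{ji}(S,T)=p_{i,T}-p_{i,S}\quad(i\in T).\tag{7}$$

These identities also hold when the denominator vanishes, because every term is then zero. In particular, $d_{ji}\le1$.

**Step 2: the rule.** Choose $\ell$ uniformly from $\{2K,4K,\dots,2^KK\}$, and then $\theta$ uniformly from $[0,\ell)$. The review dates are $t_r=\theta+r\ell$ for $r=0,\dots,\Lambda/\ell$. They all lie in $[0,2\Lambda)$.

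Given exit times $\tau\in\mathbb R^n$, let $S_r=\{i:\tau_i>t_r\}$. In period $r\in\{1,\dots,\Lambda/\ell\}$, product $i$ receives

$$y_i^r=p_{i,S_{r-1}}\big(\min(\tau_i,t_r)-t_{r-1}\big)+\sum_{j\in S_{r-1}\setminus S_r}(t_r-\tau_j)\,d_{ji}(S_{r-1},S_r).\tag{8}$$

Let $y_i=\sum_ry_i^r$. The amounts (8) are nonnegative. By (7), their sum over $i$ is $\ell$ if $S_r\ne\emptyset$, and it is at most $\ell$ otherwise. It follows that $y/\Lambda$ takes values in $[0,1]^n$ and satisfies (a) and (b), with $0$ and $2\Lambda$ in place of $-1$ and $2\Lambda+1$.

**Step 3: slopes and jumps.** Fix $i\ne j$ and all exit times other than $\tau_j$. As a function of $\tau_j$, the amount $y_i$ is piecewise affine, with breakpoints at the review dates. On $(t_{r-1},t_r)$ its slope is $-d_{ji}(S_{r-1},S_r)\in[-1,0]$.

This slope is zero unless a review date lies in $(\tau_j,\tau_i)$. Since $\ell\ge K$, that event has probability at most $(\tau_i-\tau_j)_+/K$. The expected slope therefore lies in $[-(\tau_i-\tau_j)_+/K,\,0]$.

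Next consider the jump as $\tau_j$ crosses $t_r$. Only the set $S_r$ changes, so only periods $r$ and $r+1$ are affected. At the first and last dates, only one of these periods exists. If $\tau_i\le t_r$, then (8) shows that there is no jump. In general, put

$$D_\ell(t)=\sum_{k\ne j}|\tau_k-t|\;\mathbb 1\{|\tau_k-t|\le\ell\}.$$

We claim that both one-sided limits at $\tau_j=t_r$ satisfy

$$|y_i^r-\ell\,p_{i,S_{r-1}}|\le D_\ell(t_r),\qquad|y_i^{r+1}-\ell\,p_{i,S_{r+1}}|\le D_\ell(t_r).\tag{9}$$

Indeed, (7) and (8) give

$$y_i^r-\ell\,p_{i,S_{r-1}}=\begin{cases}\sum_{k\in S_{r-1}\setminus S_r}(t_r-\tau_k)\,d_{ki}(S_{r-1},S_r),&i\in S_r,\\-(t_r-\tau_i)\,p_{i,S_{r-1}},&i\notin S_r,\end{cases}$$

$$y_i^{r+1}-\ell\,p_{i,S_{r+1}}=\begin{cases}-\sum_{k\in S_r\setminus S_{r+1}}(\tau_k-t_r)\,d_{ki}(S_r,S_{r+1}),&i\in S_{r+1},\\(\tau_i-t_r)\,p_{i,S_r},&i\notin S_{r+1}.\end{cases}$$

Every exit time with a nonzero coefficient is within $\ell$ of $t_r$, and the term $k=j$ vanishes in the limit. This proves (9). Since $S_{r-1}$ and $S_{r+1}$ do not change, the jump has magnitude at most $4D_\ell(t_r)$.

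**Step 4: averaging.** Given $\ell$, the review dates have intensity at most $1/\ell$ on the line. The expected total magnitude of the jumps in an interval $I$ is thus at most

$$\int_I\mathbb 1\{t<\tau_i\}\;\frac1K\sum_\ell\frac{4D_\ell(t)}\ell\,dt.$$

The possible values of $\ell$ form a geometric sequence with ratio two, so $\sum_{\ell\ge v}v/\ell\le2$ for every $v\ge0$. The integrand is therefore at most $8n/K$.

Let $\bar y=\mathbb E[y]/\Lambda$. Combining slopes and jumps, $\bar y_i$ is Lipschitz in $\tau_j$. Its derivative vanishes for $\tau_j>\tau_i$, and for almost every $\tau_j<\tau_i$,

$$-(8n+\tau_i-\tau_j)\,\delta\le\partial_j\bar y_i\le8n\delta.\tag{10}$$

Finally, let $z=\bar y*\rho$, where $\rho$ is a fixed smooth probability density supported on $[-1,1]^n$. Properties (a) and (b) follow from Step 2. Property (c) follows from (10), because $\partial_jz_i=(\partial_j\bar y_i)*\rho$ and $\partial_k\partial_jz_i=(\partial_j\bar y_i)*\partial_k\rho$. □

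### A.2 Proof of Proposition 1

**Step 1: from exit times to utility gaps.** Put $B=2\Lambda+1+\log n$ and $G=e^{B+1}$. For $g\in(0,\infty)^n$, define

$$q(g)=z(B-\log g_1,\dots,B-\log g_n).$$

By Lemma 2(a), $q$ does not vary with $g_j$ on $(0,n]$ or on $[G,\infty)$. Moreover, $q_i=0$ when $g_i\ge G$, and $\sum_iq_i=1$ when $\min_ig_i\le n$.

Let $\gamma(v)=(3+\log v)_+$. For $i\ne j$ and every $k$, Lemma 2(c) and the chain rule give

$$\partial_jq_i\ge-\frac{8n\delta}{g_j},\qquad|\partial_jq_i|\le\frac{c\delta\,\gamma(g_j/g_i)}{g_j},\qquad|\partial_k\partial_jq_i|\le\frac{c\delta\,\gamma(g_j/g_i)}{g_jg_k}.\tag{11}$$

We will use the elementary facts

$$\gamma(v)\le e^3v,\qquad\int_0^\infty\gamma(g_j/s)\,ds=e^3g_j.\tag{12}$$

**Step 2: an approximate potential.** Write $(s,g_{-i})$ for $g$ with its $i$th coordinate replaced by $s$. Define

$$\Phi(g)=\sum_i\int_0^{g_i}q_i(s,g_{-i})\,ds.$$

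This function is smooth, and $0\le\Phi\le nG$. Its derivatives are

$$\partial_j\Phi=q_j+h_j,\qquad h_j=\sum_{i\ne j}\int_0^{g_i}\partial_jq_i(s,g_{-i})\,ds.$$

Let $\psi(v)=e^{-v/G}/(1+v)$, which is decreasing and at most one on $[0,\infty)$. We claim that for all $j,k$,

$$|h_j|\le c\delta,\qquad|\partial_kh_j|\le c\delta\,\psi(g_k).\tag{13}$$

The first bound follows from (11) and (12). For the second, write

$$\partial_kh_j=\mathbb 1\{k\ne j\}\,\partial_jq_k+\sum_{i\notin\{j,k\}}\int_0^{g_i}\partial_k\partial_jq_i(s,g_{-i})\,ds.$$

By (11) and (12), each term has magnitude at most $c\delta/g_k$. This proves the claim for $n\le g_k\le G$. For $g_k>G$, every term vanishes. For $g_k<n$, the integrals vanish and the first term equals its value at $g_k=n$. Thus (13) holds.

For $j\ne k$, we have $\partial_k\partial_j\Phi=\partial_kq_j+\partial_kh_j$. The term $\partial_kq_j$ is at least $-8n\delta/g_k$, and it vanishes unless $n\le g_k\le G$. Hence $\partial_k\partial_j\Phi\ge-c\delta\psi(g_k)$. Since mixed derivatives are symmetric, we may use whichever gap is larger:

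$$\partial_k\partial_j\Phi\ge-c\delta\,\psi(\max(g_j,g_k))\qquad(j\ne k).\tag{14}$$

**Step 3: an approximate welfare function.** Define

$$g_j(\nu)=L(\nu)-\nu_j>0,\qquad\pi_j=\partial_jL(\nu)=e^{-g_j},\qquad W^0(\nu)=L(\nu)-\Phi(g(\nu)).$$

Then $W^0$ satisfies (W1). Let $h=\sum_jh_j$. Since $\min_jg_j(\nu)\le\log n<n$, we have $\sum_j\partial_j\Phi=1+h$ near $g(\nu)$. Differentiating gives

$$\partial_jW^0=\partial_j\Phi-\pi_jh,\tag{15}$$

$$\partial_k\partial_jW^0=-\partial_k\partial_j\Phi+\pi_k\,\partial_jh+\pi_j\,\partial_kh+\pi_j\pi_k\Big(h-\sum_l\partial_lh\Big)\qquad(j\ne k).\tag{16}$$

The derivatives on the right are taken with respect to $g$. Because $G\ge2$, we have $\pi_j\le2\psi(g_j)$. So (13), (14) and (16) imply

$$\partial_k\partial_jW^0\le c\delta\,\psi(\max(g_j,g_k))\qquad(j\ne k).\tag{17}$$

All terms in (16) are bounded, and the Hessian has zero row sums. Since $\Phi$ is also bounded, $W^0$ satisfies (W3).

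Now let $\nu$ be zero on $S$ and sufficiently negative outside $S$. Then $g_j<n$ for $j\in S$ and $g_j>G$ for $j\notin S$. Every $h_j$ vanishes, so (15) and Lemma 2(b) give

$$\nabla W^0(\nu)=p_S.\tag{18}$$

**Step 4: absorbing the error.** Consider the mixture of rescaled logit models

$$H(\nu)=\frac1{\log(2G)}\int_1^{2G}sL(\nu/s)\,\frac{ds}s.$$

It lies in $\mathcal W$ and generates the choice probabilities $\mathbf u$. At scale $s$, the logit probability of product $j$ is at least $e^{-g_j/s}/n$. For $j\ne k$ and $v=\max(g_j,g_k)$, it follows that

$$-\partial_k\partial_jH\ge\frac1{n^2\log(2G)}\int_1^{2G}e^{-2v/s}\frac{ds}{s^2}\ge\frac{e^{-v/G}}{n^2\log(2G)}\int_0^{1/2}e^{-2vt}\,dt\ge\frac{\psi(v)}{2n^2\log(2G)}.\tag{19}$$

Here we substituted $t=1/s-1/(2G)$ and used $(1-e^{-v})/v\ge1/(1+v)$.

Let $W=(1-\eta)W^0+\eta H$. By (17) and (19), it satisfies (W2) whenever $\eta\ge c\,\delta\log(2G)$. Now

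$$\delta\log(2G)=\frac{2\Lambda+2+\log(2n)}{K\Lambda}\longrightarrow0\qquad\text{as }K\to\infty.$$

Hence $W\in\mathcal W$ for large $K$. By (18) and Lemma 1, it generates $(1-\eta)\mathbf p+\eta\mathbf u$. □

### A.3 Proof of Proposition 2

Choose $\kappa>0$ with $\kappa(\max_Sw_S-\min_Sw_S)\le1/2$. For $\nu\in\mathbb Z^n$, let $A=\arg\max_i\nu_i$ and $V(\nu)=\max_i\nu_i+\kappa w_A$. Then

$$V(\nu+e_i)-V(\nu)=\begin{cases}1+\kappa(w_{\{i\}}-w_A)\in[1/2,1],&i\in A,\\ \kappa(w_{A+i}-w_A)\in[0,1/2],&\nu_i=\max_k\nu_k-1,\\0,&\text{otherwise.}\end{cases}$$

Raising another coordinate $\nu_k$ by one does not increase this increment. If the maximum stays the same, then $A$ is unchanged or gains $k$, and (5) applies. If the maximum rises, then $i$ moves down to the next case or stays in the last. Thus $V$ is nondecreasing and submodular on $\mathbb Z^n$, and $V(\nu+\mathbf 1)=V(\nu)+1$.

Extend it by $\bar V(\nu)=\int_0^1V(\lfloor\nu+t\mathbf 1\rfloor)\,dt$. Rounding commutes with coordinatewise maxima and minima, so $\bar V$ is submodular. It is nondecreasing and satisfies (W1), so it is 1-Lipschitz in the sup norm. It agrees with $V$ on $\mathbb Z^n$ and differs from $\max_i\nu_i$ by a bounded amount.

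Convolve $\bar V$ with a smooth density supported on $[-\kappa\eta,\kappa\eta]^n$. The result lies in $\mathcal W$ and has welfare values within $\kappa\eta$ of $\kappa\mathbf w$. Rescaling with $s=1/\kappa$ completes the proof. □

## Appendix B Proofs for Section 3.2

### B.1 Proof of Theorem 2

The products are $a$, $b_1,b_2,b_3$ and $r_1,r_2,r_3$, with indices taken modulo three. Let $R=\{r_1,r_2,r_3\}$ and $X\subseteq\{b_1,b_2,b_3\}$. In the assortments $R\cup X$ and $(R\cup X)+a$, each offered $b_i$ has probability $3/10$, and $a$ has probability $1/10$ if offered. The table gives ten times the probabilities of $(r_i,r_{i+1},r_{i+2})$.

| $X$ | $a$ offered | $a$ not offered |
|---|---|---|
| $\emptyset$ | $(3,3,3)$ | $(10/3,10/3,10/3)$ |
| $\{b_i\}$ | $(1,2,3)$ | $(2,2,3)$ |
| $\{b_i,b_{i+1}\}$ | $(1,1,1)$ | $(2,1,1)$ |
| $\{b_1,b_2,b_3\}$ | $(0,0,0)$ | $(1/3,1/3,1/3)$ |

These values satisfy (4). For $S\not\supseteq R$, start from $p_{S\cup R}$ and give the probability of $R\setminus S$ to the first product of $S$ in a fixed order. The transferred amount cannot increase as $S$ grows, so the whole collection is regular.

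Suppose that an S-RAM $(\nu,C)$ generates it. Define $f_X=W_{(R\cup X)+a}-W_{R\cup X}$ on $\mathbb R^n$. By (2), $f_X$ is nonincreasing in $X$ at every utility vector.

Let $X$ be $\{b_i\}$ or $\{b_i,b_{i+1}\}$. Consider the shares in $(R\cup X)+a$ at utilities $\nu+te_a$, where $t\le0$. The share of each product other than $a$ lies between its probabilities with and without $a$. These coincide except for $r_i$. The shares of $a$ and $r_i$ therefore sum to $2/10$ for both choices of $X$.

Each of these two shares is at least as large for the smaller $X$, so each is the same for both. By (2),

$$f_{\{b_i\}}(\nu)=f_{\{b_i,b_{i+1}\}}(\nu)\le f_{\{b_{i+1}\}}(\nu),\qquad i=1,2,3.$$

Going around the cycle forces equality throughout. The nonnegative differentiable function $f_{\{b_2\}}-f_{\{b_1,b_2\}}$ thus has a minimum at $\nu$. But by the table, its derivative there with respect to $\nu_{r_1}$ is $(3-3)/10-(1-2)/10=1/10$. This is a contradiction. □

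### B.2 Proof of Theorem 3

We use a counting argument, with a sampling step like that used for RUM by Chierichetti et al. (2021).

Let $M=32n^3$. Given an MDM, order the numbers

$$v_{i,l}=\nu_i+F_i^{-1}(1-l/M),\qquad i\in\mathcal N,\quad1\le l<M,$$

breaking ties arbitrarily. By (3), for $i\in S$ we have $v_{i,l}>\lambda_S$ exactly when $l<Mp_{i,S}$. At least $M-n$ pairs $(i,l)$ with $i\in S$ satisfy this.

Among the $M-n$ highest pairs with $i\in S$, let $N_{i,S}$ be the number belonging to product $i$. Then $N_{i,S}\le Mp_{i,S}$ and $\sum_i(Mp_{i,S}-N_{i,S})=n$. So the array $(N_{i,S}/M)$ is within $1/(32n^2)$ of the MDM. It depends only on the order, so there are at most $(nM)!$ such arrays.

By Hoeffding's inequality and a union bound over at most $n2^n$ entries, any mixture of these arrays is within $1/(32n^2)$ of an average of $O(n^5)$ of them. Hence there is a list of $\exp(O(n^9\log n))$ arrays that approximates every mixture of MDMs within $1/(16n^2)$.

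Now perturb $\mathbf u$. For each $S\supseteq\{1,2\}$, move probability $1/(4n^2)$ from product 1 to product 2, or the reverse. Since $1/s-1/(s+1)>1/n^2$ for $1\le s<n$, all $2^{2^{n-2}}$ resulting collections are strictly regular. By Theorem 1, each is generated by a strict S-RAM.

Any two of these collections are at distance $1/(2n^2)$. So each listed array is at distance less than $1/(4n^2)$ from at most one of them. For large $n$, one of the collections is therefore at distance at least $1/(4n^2)$ from the entire list. Its distance from every mixture of MDMs is at least $3/(16n^2)$. The same bound holds for RUM, because every ranking is a limit of logit models and logit models are MDMs. □
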